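\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Competing Loyalty Programs in the Sharing Economy:\\ Sophistication and Survival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharing platforms compete for suppliers through tiered loyalty programs. We ask whether a weaker platform can survive this competition in equilibrium. Two supply-constrained platforms charge fixed, unequal renter prices and choose convex programs, with at most $k_a$ and $k_b$ tiers, that never pay a supplier more than he brings in. We prove that the largest revenue per supplier of the weaker platform, over all supplier populations and all equilibria, is $\Theta(1/\log k)$, where $k=\min\{k_a,k_b\}$. The upper bound holds for every correlated equilibrium. The lower bound is attained by a mixed Nash equilibrium of a market whose suppliers have crossing marginal costs. Thus, guaranteeing ``winner take all'' up to $\epsilon$ in every market requires exponentially many tiers in $1/\epsilon$, on both platforms. In contrast, polynomially many tiers suffice for pure equilibria, for equal prices, and for near-optimal monopoly revenue. The same logarithmic law governs approximate equilibria when the number of tiers is unlimited.
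\end{abstract}

\section{Introduction}

Ridesharing and delivery platforms own little of the capacity that they sell. They buy it from owners who are free to go elsewhere, and they bid for it with loyalty programs, i.e., ladders of rates that rise as an owner passes successive milestones. Whether such bidding leaves room for more than one platform is a basic question about the industry.

Fang, Huang and Wierman \cite{FHW} introduced a model for this question and drew two lessons from it. One is that sophistication is a competitive advantage, which sets off an arms race in program design. The other is that heterogeneity among owners can counter the ``winner take all'' outcome. In particular, they showed that a weaker platform with a loyalty program earns positive revenue against a rival whose linear pay is held fixed. They did not determine what happens when both platforms choose multi-threshold programs strategically.

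In this paper, \emph{we study the equilibria of that game, for arbitrary populations of owners.} The number of tiers available to a platform measures its sophistication. \emph{Our goal is to find how much revenue the weaker platform can retain at each stage of the arms race.}

There is a natural guess. With $k$ tiers, a platform can imitate any given program at a loss that is polynomially small in $k$. The stronger platform should therefore be able to absorb its rival's business, leaving only a polynomially small remainder. This guess is correct for pure equilibria. In general it is wrong by an exponential margin, and the true rate is $1/\log k$.

The reason is cannibalization. When the weaker platform randomizes, any offer that attracts its part-time owners can also tempt the stronger platform's own owners to switch from full-time to part-time work. The weaker platform, in turn, refrains from bidding harder for those owners because it would have to raise its pay to others. These deterrents can be chained through groups of geometrically decreasing size. A limit on tiers is then needed only to protect the last and smallest group.

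\medskip\noindent\textbf{Contributions of this paper.}
Let $q_a\le q_b$ be the fixed renter prices, and let $k=\min\{k_a,k_b\}$ be the smaller of the two tier limits. Throughout, programs are convex and make no loss on any owner.

\emph{First}, we show that heterogeneity alone does not protect the weaker platform. If $k$ is at least the number of owner classes, it earns zero in every correlated equilibrium. With any number of classes, it earns at most $2(q_b-q_a)/\ln k+2q_bk^{-1/4}$.

\emph{Second}, and mainly, we show that the logarithmic rate is tight for all prices $q_a<q_b$ and all pairs of tier limits, even if one limit is infinite. The proof constructs a market and an exact Nash equilibrium in which the weaker platform mixes between two programs. One consequence is that sophistication can harm the weaker platform: in some markets it survives with one tier against an unrestricted rival, but earns nothing once it has many.

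\emph{Third}, we show that both randomization and unequal prices are needed. The weaker platform earns $O(k_b^{-1/2})$ in pure equilibria, and equally strong platforms earn $O(1/k)$ in all correlated equilibria.

\emph{Finally}, we remove the tier limits and let platforms ignore gains of at most $\epsilon$. For unequal prices, the largest revenue of the weaker platform is then $\Theta(1/\log(1/\epsilon))$.

Our lower bounds concern the best equilibrium of a constructed market. Its owners are not ordered by marginal cost, as they are in \cite{FHW}. Our upper bounds cover ordered and unordered markets alike.

\medskip\noindent\textbf{Related literature.}
Apart from \cite{FHW}, the closest work concerns the robustness of the Bertrand outcome. Jann and Schottm\"uller \cite{JS} show that, with a single price, it persists in correlated equilibrium and the less efficient firm earns nothing. Recent papers treat market segmentation \cite{XZZ} and no-regret learners \cite{MLJR}. Baye and Morgan obtain positive profits in the symmetric game when monopoly profit is unbounded \cite{BM99}, and duopoly profits of order $\sqrt\epsilon$ in $\epsilon$-equilibrium \cite{BM04}. Versions of the Bertrand benchmark for menus are studied in \cite{KP,BGLS}. Our zero-revenue theorem belongs to this line of work. To our knowledge, neither side of the logarithmic law was known.

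A second literature studies competitive nonlinear pricing. Tariffs that pass the marginal value through and charge a fixed fee are central in \cite{AV,RS}, and mixed equilibria arise in \cite{GLM}. These models rely on brand preferences, whereas our owners care only about pay. The idea that a weak firm can survive by limiting itself is due to Gelman and Salop \cite{GS}. The tension between fighting a rival and cannibalizing one's own products is studied in \cite{JM,SYY}.

A third literature asks how large a monopolist's menu must be \cite{Wilson,HN}, and how menus of two-part tariffs can be discretized \cite{BB}. We ask the corresponding question for competition.

Our upper bounds use two known devices: undercutting the top of the distribution of margins, as in \cite{JS}, and discounting all margins proportionally, an idea attributed to Nisan and used in \cite{BBHM,HN}. Our construction uses the standard equal-revenue distribution as a building block.

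\section{Model and Preliminaries}

We use the supply-constrained model of \cite{FHW}, without its ordering and differentiability assumptions. Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:market} describes the market behind them. Proofs are deferred to the appendix.

\subsection{Demand and supply}

Platform $j\in\{a,b\}$ collects a fixed price $q_j$ for each unit shared on it, and demand always exceeds supply. We assume $0<q_a\le q_b$ and write $\Delta=q_b-q_a$.

There is a unit mass of owners, divided into finitely many classes $i=1,\dots,n$. Each owner holds one unit of a resource. His self-usage utility $f_i$ is continuous, concave and strictly increasing. Sharing $s\in[0,1]$ therefore has the convex opportunity cost
\[
c_i(s)=f_i(1)-f_i(1-s),
\]
which is positive for $s>0$. A \emph{market} is a list of classes with their masses and costs.

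\subsection{Loyalty programs and revenue}

\begin{definition}
A \textbf{tier} of platform $j$ is a function $T(s)=Bs-F$ with $B,F\ge0$ and $T(s)\le q_js$ on $[0,1]$. A \textbf{$k$-tier program} is a list of $k$ tiers, not necessarily distinct. It pays an owner who shares $s$ the total amount
\[
W(s)=\max\{0,T_1(s),\dots,T_k(s)\}.
\]
For $k=\infty$, we allow every continuous convex $W$ with $0\le W(s)\le q_js$.
\end{definition}

These are the multi-threshold loyalty programs of \cite{FHW}, with any base pay counted as a tier. The condition $W(s)\le q_js$ is the analogue of ruling out pricing below cost.

An owner chooses $s_a,s_b\ge0$ with $s_a+s_b\le1$ to maximize $W_a(s_a)+W_b(s_b)-c_i(s_a+s_b)$. For $\theta\in[0,1]$, convexity gives $W_a(\theta s)\le\theta W_a(s)$ and $W_b((1-\theta)s)\le(1-\theta)W_b(s)$. A split is thus optimal only if both inequalities are tight, and it is then equivalent, for all parties, to a lottery over optimal single-platform choices. We therefore let each owner use at most one platform.

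A \emph{tie-breaking rule} is any measurable, possibly random, selection among optimal choices. Our upper bounds hold for every rule. Our lower bounds hold whenever an indifferent owner chooses his \emph{largest} optimal sharing level.

Let $r_j=q_js-W_j(s)$ if the owner shares $s$ on platform $j$, and let $r_j=0$ otherwise. The revenue of platform $j$ is $R_j=\E[r_j]$. Expectations are over a random owner and all randomness in programs and ties. Note that $r_j\ge0$ and $R_a+R_b\le q_b$.

\subsection{Competition}

The platforms simultaneously choose programs with $k_a$ and $k_b$ tiers, and we write $k=\min\{k_a,k_b\}$. An \emph{$\epsilon$-correlated equilibrium} is a distribution over pairs of programs such that neither platform gains more than $\epsilon$ by replacing its program with a measurable function of that program. For $\epsilon=0$ this is a correlated equilibrium. Pure and mixed Nash equilibria are special cases.

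As a benchmark, let $V_i=\max_s\{q_as-c_i(s)\}$ be the utility of class $i$ when platform $a$ takes no commission. If an owner of class $i$ actually obtains utility $U$, his \emph{shortfall} is $G=V_i-U$. An owner who shares $s$ on platform $j$ has $r_j+U=q_js-c_i(s)$. Hence
\begin{equation}\label{eq:gap}
r_a\le G\ \text{ if he shares on } a,\qquad r_b\le G+\Delta\ \text{ if he shares on } b.
\end{equation}
In particular, $R_a\le\E[G^+]$.

\section{Winner Take All in a Competitive Market}\label{sec:upper}

We begin with upper bounds. They control the owners' shortfall as well as the revenue of platform $a$.

\subsection{Markets with few classes}

\begin{theorem}\label{thm:zero}
If $k\ge n$, then in every correlated equilibrium $R_a=0$, and almost surely every owner of class $i$ obtains utility at least $V_i$.
\end{theorem}

The competitive market in \cite{FHW} has two classes. Theorem~\ref{thm:zero} shows that the weaker platform's revenue in that market disappears once both platforms can choose two tiers strategically.

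\subsection{Markets with arbitrary heterogeneity}

In practice, owners are far more varied than programs. The next bound does not depend on the number of classes.

\begin{theorem}\label{thm:upper}
Let $2\le k<\infty$. In every market and every correlated equilibrium,
\begin{equation}\label{eq:upper}
R_a\le\E[G^+]\le\frac{2\Delta}{\ln k}+\frac{2q_b}{k^{1/4}}.
\end{equation}
\end{theorem}

Both theorems follow from one family of deviations, in which a platform gives up a tier and posts $q_as-x$ instead. The new tier attracts every owner whose shortfall exceeds $x$ and earns at least $x$ from each. However, platform $b$ may lose about $\Delta$ on each of its own owners who switches to it. Combining the two platforms' incentive constraints shows that the tail of the shortfall decays at a rate of at most $1/x+\Delta/x^2$, until it is as small as the value of one tier. Integrating this rate produces the logarithm.

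\section{Survival in a Competitive Market}\label{sec:lower}

\subsection{Programs with limited tiers}

Theorem~\ref{thm:upper} uses very few of the deviations available to the platforms. Our main result is that its rate is nevertheless the right one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $q_a<q_b$, and let $k_a,k_b\in\{1,2,\dots,\infty\}$ with $k<\infty$. There is a market with $O(k)$ classes that, with ties broken toward the largest sharing level, has a Nash equilibrium in which
\begin{equation}\label{eq:lower}
R_a\ge c\,\frac{\min\{q_a,\Delta\}^2}{\Delta\,\ln(2k)}.
\end{equation}
In this equilibrium, platform $b$ plays a pure strategy and platform $a$ mixes equally between two programs. If $k_b\le k_a$, each of these two programs has a single tier.
\end{theorem}

Let $R^*(k_a,k_b)$ be the supremum of $R_a$ over all markets, tie-breaking rules and equilibria. Theorems~\ref{thm:zero}, \ref{thm:upper} and~\ref{thm:lower} determine its order.

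\begin{corollary}\label{cor:law}
Fix $0<q_a<q_b$. For Nash equilibria and for correlated equilibria, $R^*(\infty,\infty)=0$, and otherwise
\[
R^*(k_a,k_b)=\Theta\!\left(\frac{1}{\log\big(2\min\{k_a,k_b\}\big)}\right).
\]
If $q_a\ge q_b/2$, then $R^*(k_a,k_b)$ is within absolute constant factors of $\Delta/\ln k$ once $k$ is sufficiently large in terms of $q_b/\Delta$.
\end{corollary}

Thus, as $\epsilon\to0$, the number of tiers that guarantees $R_a\le\epsilon$ in all markets and equilibria is $2^{\Theta(1/\epsilon)}$. Both platforms must have this many.

It may be surprising that the weaker platform's own limit matters. Take the market of Theorem~\ref{thm:lower} for $k_a=1$ and $k_b=\infty$. Platform $a$ earns positive revenue there against an unrestricted rival. If $k_a$ is raised to the number of classes, it earns zero in every equilibrium, by Theorem~\ref{thm:zero}. The limit acts as a commitment not to pursue the rival's owners.

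\subsection{The role of asymmetry and randomization}

The slow decay disappears if the platforms are equally strong or if they do not randomize.

\begin{proposition}\label{prop:poly}
The following hold in every market.
\begin{enumerate}
\item[(i)] If $q_a=q_b=q$, every correlated equilibrium has $R_a+R_b\le4q/k$.
\item[(ii)] Every pure Nash equilibrium has $R_a\le2q_b/\sqrt{k_b}$.
\item[(iii)] A monopolist with price $q$ and $m$ tiers can come within $2q/\sqrt m$ of the revenue of any unrestricted program.
\end{enumerate}
\end{proposition}

Parts (ii) and (iii) follow from a standard approximation argument and are included for comparison. Part (i) shows that, for large $k$, a strictly weaker platform can earn more in some market than equally matched platforms can earn in any market.

\subsection{Programs with unlimited tiers}

The tier limits matter because they make a platform forgo a small gain. Any other reason to forgo small gains has the same effect.

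\begin{theorem}\label{thm:eps}
Let $k_a=k_b=\infty$, $q_a<q_b$ and $0<\epsilon\le q_b/4$. Put $k_\epsilon=q_b/(2\epsilon)$.
\begin{enumerate}
\item[(i)] Every $\epsilon$-correlated equilibrium of every market satisfies \eqref{eq:upper} with $k_\epsilon$ in place of $k$.
\item[(ii)] With ties broken toward the largest sharing level, some market with $O(\log k_\epsilon)$ classes has an $\epsilon$-Nash equilibrium that satisfies \eqref{eq:lower} with $k_\epsilon$ in place of $k$. It uses only single-tier programs.
\end{enumerate}
\end{theorem}

\section{A Market in Which Both Platforms Survive}\label{sec:market}

We now construct the market of Theorem~\ref{thm:lower}. There are two variants, named after the platform whose limit is used. \emph{Variant A} applies when $k_a<k_b$, and there we set $\kappa=k$. \emph{Variant B} applies when $k_b\le k_a$, and there we set $\kappa=1$. Let
\[
\gamma=\min\{q_a,\Delta\},\quad K=14+\lceil3\log_2k\rceil,\quad
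\sigma=\frac{10^{-6}}{K},\quad \tau=\frac{\gamma\sigma}{40},\quad \alpha=10^{-9}\frac{\gamma}{\Delta}.
\]
Thus $2^K\ge2^{14}k^3$. The constants are chosen for ease of checking. They give $c$ of order $10^{-18}$, so the theorem describes a rate and is not a numerical prediction.

\subsection{Owners}

All costs are piecewise linear. Let $Z(s)=q_bs-\Delta s(2-s)/4$, and note that $q_as<Z(s)<q_bs$ for $s>0$.
\begin{itemize}
\item A \emph{rigid} owner at $(s,z)$ has the cost that interpolates $(0,0)$, $(s,z)$ and, if $s<1$, $(1,2q_b)$.
\item A \emph{flexible} owner at $(s,z)$ has the cost that interpolates $(0,0)$, $(s,z)$ and $(1,Z(1))$.
\end{itemize}
We will have $0<z<q_bs$ for rigid owners and $0<z<q_as$ for flexible ones. These costs are therefore convex and strictly increasing.

\medskip\noindent\textbf{Anchors.}
For $i=0,\dots,2k-1$, let $s_i=1-i/(4k)>1/2$ and place a rigid class at $(s_i,Z(s_i))$. Its mass is $1/4$ for $i=0$ and $1/(8k)$ otherwise.

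\medskip\noindent\textbf{Coordinates.}
The other active owners have their kinks at small sharing levels. For a \emph{position} $t\in[-3,3]$ and a \emph{level} $d\in\mathbb R$, define
\[
s(t)=(4+t)\sigma,\qquad w(t,d)=24+3t-d,\qquad P(t,d)=q_as(t)-\tau w(t,d).
\]
Paying $P(t,d)$ for $s(t)$ leaves platform $a$ with $\tau w(t,d)$. The level of a program $W$ at $t$ is the number $d(t)$ with $W(s(t))=P(t,d(t))$. It is convex in $t$, and the level of a tier is affine in $t$. For $d\in[-3,9]$ we have
\begin{equation}\label{eq:range}
6\le w(t,d)\le36,\qquad 0<P(t,d)<q_as(t),\qquad q_bs(t)-P(t,d)\le8\Delta\sigma.
\end{equation}

Let $h=1/(2\kappa)$ and $\phi(t)=t+t(t-h)$. For $i=0,\dots,\kappa-1$, the line that meets $\phi$ at $2ih$ and $(2i+1)h$ is
\[
\psi_i(t)=(1+4ih)t-2i(2i+1)h^2 .
\]
Its slope lies in $[1,3)$. Put $\psi=\max_i\psi_i$. Then $\psi(t)=t$ for $t\le0$, and $t\le\psi(t)\le3t$ for $t\ge0$. Moreover, $\psi=\phi$ at $0,h,\dots,(2\kappa-1)h$.

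\medskip\noindent\textbf{Part-timers.}
We use the following positions, each with a weight $\rho$.
\begin{itemize}
\item The \emph{inner} positions are $t=ih$ for $|i|\le2\kappa-1$. Each has weight $\alpha/(4\kappa)$.
\item The \emph{outer} positions are $\pm t_j$, where $t_j=2+j/K$ for $j=0,\dots,K$. Each of $\pm t_j$ has weight $\rho_j=\alpha2^{-j}/K$.
\end{itemize}
Let $\delta_0=1/2$, and let $\delta_j=1/(4K)$ for $j\ge1$. An owner at $(s(t),P(t,d))$ is said to have \emph{reservation level} $d$. At position $t$ we place
\begin{enumerate}
\item a rigid class with the \emph{low} reservation level $-|t|$;
\item if $t=\pm t_j$, a flexible class with reservation level $-|t|+\delta_j$;
\item a rigid class with the \emph{high} reservation level $\psi(|t|)$.
\end{enumerate}
At $t=0$ the low and high classes are a single class. In Variant A, we omit the low classes at $t=\pm3$.

The masses follow an equal-revenue rule. For every reservation level $d$ present at a position $t$ of weight $\rho$,
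\begin{equation}\label{eq:mass}
\text{the mass at $t$ with reservation level at most $d$ is } \rho/w(t,d).
\end{equation}
By \eqref{eq:range}, a position has mass at most $\rho/6$. The inner weights sum to less than $\alpha$, and the outer weights sum to less than $4\alpha/K$. Hence
\begin{equation}\label{eq:masses}
\begin{gathered}
\text{mass of all part-timers}\le\alpha,\qquad \text{mass at outer positions}\le\alpha/K,\\
\text{mass of the flexible class at each of }\pm t_j\ \ge\ \rho_j\delta_j/36^2 .
\end{gathered}
\end{equation}
The remaining mass forms an inactive class with cost $2q_bs$. There are $O(k+K)=O(k)$ classes in all.

\subsection{Programs}

Platform $b$ uses the program $W_b$ whose $k$ tiers are the lines meeting $Z$ at $s_{2i}$ and $s_{2i+1}$, for $i=0,\dots,k-1$. The line meeting $Z$ at $s',s''\in(1/2,1]$ is
\begin{equation}\label{eq:btier}
q_bs-\frac\Delta4\big[(2-s'-s'')s+s's''\big]\ \le\ q_bs-\frac{\Delta}{16},
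\end{equation}
so it is a valid tier. This program pays each anchor exactly his cost.

Platform $a$ uses each of two programs $W_+$ and $W_-$ with probability $1/2$. The $\kappa$ tiers of $W_\pm$ have levels $\psi_i(\pm t)$. Such a tier leaves the commission $\tau(24+e+\beta t)$, with $e\ge0$ and $0<\beta<6$. It therefore has $B=q_a-\gamma\beta/40\in(0,q_a)$ and $F=\tau(24+e-4\beta)>0$, and is valid.

The level of $W_\pm$ is $\psi(\pm t)$. So $W_+$ offers the low level on the left and the high level on the right, and $W_-$ does the reverse. Each flexible class works part-time for $a$ with probability $1/2$, and otherwise works full-time for $b$.

\medskip\noindent\textbf{Why does platform $b$ leave the part-timers alone?}
The lower envelope $-|t|$ of the two offers is concave, while $b$'s program must be convex. An offer that reaches an inner position therefore cuts well above this envelope at $t=2$ or $t=-2$, where it turns full-time owners into part-time owners. An offer that avoids this but reaches $t_j$ has the same effect at $t_{j+1}$. Only the exponentially small classes at $t=\pm3$ need further protection, and a tier limit provides it.

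\section{Conclusion}

We have determined the order of the largest revenue that a weaker platform can retain when both platforms choose loyalty programs. It vanishes when programs are unrestricted, but it decays only logarithmically in the sophistication of the simpler platform. Heterogeneity can thus counter ``winner take all,'' as suggested in \cite{FHW}, but only together with a friction, such as a limit on tiers or a tolerance for small losses. That friction may be exponentially smaller than the revenue it sustains.

Two questions remain open. We do not know the exact rate when owners are ordered by marginal cost. We also do not know the rate if the weaker platform must obtain its revenue in every equilibrium of a market.

\begin{thebibliography}{99}\small
\bibitem{AV} M. Armstrong and J. Vickers. Competitive price discrimination. \emph{RAND Journal of Economics}, 32(4), 2001.
\bibitem{BGLS} M. Babaioff, Y. Grofman, B. Lucier, and R. R. Saxena. On competing sellers with substitutable goods. arXiv:2611.06595, 2026.
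\bibitem{BB} M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700.
\bibitem{BBHM} M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences}, 74(8), 2008.
\bibitem{BM99} M. R. Baye and J. Morgan. A folk theorem for one-shot Bertrand games. \emph{Economics Letters}, 65(1), 1999.
\bibitem{BM04} M. R. Baye and J. Morgan. Price dispersion in the lab and on the Internet: Theory and evidence. \emph{RAND Journal of Economics}, 35(3), 2004.
\bibitem{FHW} Z. Fang, L. Huang, and A. Wierman. Loyalty programs in the sharing economy: Optimality and competition. arXiv:1805.03581, 2018.
\bibitem{GS} J. R. Gelman and S. C. Salop. Judo economics: Capacity limitation and coupon competition. \emph{Bell Journal of Economics}, 14(2), 1983.
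\bibitem{GLM} R. Gomes, J.-M. Lozachmeur, and L. Maestri. Nonlinear pricing in oligopoly: How brand preferences shape market outcomes. CEPR Discussion Paper 15253, 2020.
\bibitem{HN} S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 2019.
\bibitem{JS} O. Jann and C. Schottm\"uller. Correlated equilibria in homogeneous good Bertrand competition. \emph{Journal of Mathematical Economics}, 57, 2015.
\bibitem{JM} J. P. Johnson and D. P. Myatt. Multiproduct quality competition: Fighting brands and product line pruning. \emph{American Economic Review}, 93(3), 2003.
\bibitem{KP} F. Kojima and B. Pakzad-Hurson. Bertrand menu competition. arXiv:2504.16842, 2025.
\bibitem{MLJR} A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
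\bibitem{RS} J.-C. Rochet and L. A. Stole. Nonlinear pricing with random participation. \emph{Review of Economic Studies}, 69(1), 2002.
\bibitem{SYY} J. Shen, H. Yang, and L. Ye. Competitive nonlinear pricing and contract variety. \emph{Journal of Industrial Economics}, 64(1), 2016.
\bibitem{Wilson} R. Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.
\bibitem{XZZ} Z. Xu, M. Zhang, and W. Zhao. A note on market segmentation and Bertrand competition. arXiv:2608.07918, 2026.
\end{thebibliography}

\section{Appendix: Proofs}

An \emph{option} of platform $j$ is a pair $(T,s)$ of a tier and a sharing level. Its \emph{margin} is $m=q_js-T(s)\ge0$. An unrestricted program is treated as a single, possibly nonlinear, tier. Since costs are positive, every owner who shares a positive amount is paid through an option.

To \emph{discount} a tier by $\eta\in(0,1]$ is to replace it with $(1-\eta)T(s)+\eta q_js$, which is again a tier. Discounting raises an owner's utility from an option by $\eta m$ and leaves the platform $(1-\eta)m$. Margins below are always measured before discounting.

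\subsection{Proof of Theorems \ref{thm:zero} and \ref{thm:upper}}

Fix an $\epsilon$-correlated equilibrium, where $\epsilon\ge0$. Let $\theta_j=0$ if $k_j\ge n$, and let $\theta_j=1/k_j$ otherwise. Put
\[
\lambda_j=\theta_jR_j+\epsilon,\quad \lambda=\lambda_a+\lambda_b,\quad N(x)=\Pr[G>x],\quad I(x)=\E[(G-x)^+].
\]

\noindent\textbf{Step (i): Derive an incentive constraint for each platform.}
We claim that, for all $x>0$ and $j\in\{a,b\}$,
\begin{equation}\label{eq:ic}
xN(x)\le\E\big[r_j\mathbf 1_{G>x}\big]+\lambda_j .
\end{equation}
The function $L(s)=q_as-x$ is a tier of either platform, and all its margins are at least $x$. It offers class $i$ the utility $V_i-x$. Platform $j$ modifies its own program as follows.
\begin{itemize}
\item If $k_j=\infty$, it adds $L$.
\item If $k_j<n$, it replaces a uniformly random one of its $k_j$ tiers by $L$. This is an average of $k_j$ deterministic deviations.
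\item Suppose $n\le k_j<\infty$. If no class strictly prefers $L$ to $j$'s program, the list is unchanged; in this event $G\le x$ for all owners. Otherwise, at most $n-1$ classes weakly prefer $j$'s program to $L$. For each of them, $j$ keeps a tier containing an option of highest margin among that class's favorite options of $j$. It drops the other tiers and adds $L$.
\end{itemize}
It then discounts all tiers by $\eta$. Fix the original programs, an owner, his original choice and the modified list. Let $U$ be his original utility.

Suppose $G>x$. Then $L$ is in the list and offers more than $U$, while every original option on either platform, and not sharing, offers at most $U$. For small $\eta$, the owner uses the discounted $L$ and yields at least $(1-\eta)x$.

Suppose $G\le x$ and $r_j>0$. With probability at least $1-\theta_j$, the list still contains an option with utility $U$ and margin at least $r_j$. After discounting, this option offers at least $U+\eta r_j>U$, so the owner shares on $j$. No option offers more than $U$ before discounting, so the one he chooses has margin at least $r_j$. He yields at least $(1-\eta)r_j$.

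In all other cases the revenue is nonnegative. Letting $\eta\to0$ along a sequence, Fatou's lemma and the equilibrium condition give
\[
xN(x)+(1-\theta_j)\,\E\big[r_j\mathbf 1_{G\le x}\big]\le R_j+\epsilon .
\]
This implies \eqref{eq:ic}.

\medskip\noindent\textbf{Step (ii): Combine the two constraints.}
Let $N_j(x)$ and $I_j(x)$ be the contributions to $N(x)$ and $I(x)$ of owners who share on platform $j$. By \eqref{eq:gap} and \eqref{eq:ic},
\[
xN\le xN_a+I_a+\lambda_a,\qquad xN\le(x+\Delta)N_b+I_b+\lambda_b .
\]
Since $N\ge N_a+N_b$, the first inequality gives $xN_b\le I_a+\lambda_a$. Substituting into the second gives
\[
xN(x)\le\Big(1+\frac\Delta x\Big)\big(I(x)+\lambda\big).
\]
The function $I$ is Lipschitz, $I'=-N$ almost everywhere, and $I(x)=0$ for $x\ge q_b$. Hence, for every $\lambda'>\lambda$ and $0<x\le q_b$,
\[
\ln\frac{I(x)+\lambda'}{\lambda'}\le\int_x^{q_b}\Big(\frac1v+\frac{\Delta}{v^2}\Big)\,dv\le\ln\frac{q_b}{x}+\frac\Delta x .
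\]
Letting $\lambda'\downarrow\lambda$, we obtain, for all $x>0$,
\begin{equation}\label{eq:master}
\E[G^+]\le x+I(x)\le x+\frac{\lambda q_b}{x}\,e^{\Delta/x}.
\end{equation}

\noindent\textbf{Step (iii): Choose $x$.}
Let $\epsilon=0$. If $k\ge n$, then $\lambda=0$, and letting $x\to0$ gives $\E[G^+]=0$. This proves Theorem~\ref{thm:zero}.

In general, $\lambda\le(R_a+R_b)/k\le q_b/k$. Take $x=2\Delta/\ln k+q_bk^{-1/4}$. Then $e^{\Delta/x}\le k^{1/2}$ and $q_b/x\le k^{1/4}$, so the last term in \eqref{eq:master} is at most $q_bk^{-1/4}$. This proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The tier limits enter only through the following lemma.

\begin{lemma}\label{lem:pin}
Let $g$ be a quadratic with leading coefficient $A>0$, and let $x_1<\dots<x_{2k}$ be equally spaced with spacing $H$. Suppose that the maximum of $k$ affine functions is within $\eta<AH^2/2$ of $g$ at every $x_i$. Then the functions can be numbered so that, at every $x$, the $i$th is within $\eta(1+2|x-x_{2i}|/H)$ of the line meeting $g$ at $x_{2i-1}$ and $x_{2i}$.
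\end{lemma}

\begin{proof}
For any three of the points, the chord of $g$ through the outer two exceeds $g$ at the middle one by at least $AH^2>2\eta$. So no affine function is within $\eta$ of $g$ at three of the points, and each function attains the maximum at no more than two. By counting, each attains it at exactly two, and these pairs are disjoint. A function attains the maximum on an interval, so each pair is adjacent. The pairs must therefore be $\{x_{2i-1},x_{2i}\}$. The difference between the $i$th function and the $i$th line is affine and at most $\eta$ in absolute value at both points. Its slope is thus at most $2\eta/H$ in absolute value, which gives the bound.
\end{proof}

We now verify the equilibrium of Section~\ref{sec:market} in four steps.

\medskip\noindent\textbf{Step (i): Determine the owners' choices.}
For any programs, $\max\{W_a,W_b\}-c_i$ is convex on each linear piece of $c_i$. Its largest maximizer is therefore an endpoint of a piece. So a rigid owner at $(s,z)$ shares $0$ or $s$, and a flexible one shares $0$, $s$ or $1$. Since $Z(s)>q_as$, platform $a$ can never attract an anchor, nor a flexible owner at sharing level $1$.

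Under the proposed programs, all anchors share on $b$ at cost. By \eqref{eq:range}, \eqref{eq:btier} and $8\sigma<1/16$, the program $W_b$ does not cover any part-timer's cost at $s(t)$.

When $a$ offers the low level at $t\ne0$, the low class, if present, shares on $a$. The high class stays out. The flexible class, if present, shares $1$ on $b$, which earns $\Delta/4$ per owner. When $a$ offers the high level, and always at $t=0$, everyone at $t$ shares on $a$. A flexible owner then has utility
\begin{equation}\label{eq:flex}
\tau\big(\psi(|t|)+|t|-\delta_j\big)\ge3\tau .
\end{equation}

Let $\bar R$ be $\tau$ times the sum of all weights. By \eqref{eq:mass}, both $W_+$ and $W_-$ earn $\bar R$ in Variant B. In Variant A both earn $\bar R-\tau\rho_K$, because each gets nothing from one of $t=\pm3$. The inner positions alone give
\begin{equation}\label{eq:rev}
R_a\ge\frac34\tau\alpha=\frac{3\cdot10^{-15}}{160}\cdot\frac{\gamma^2}{\Delta K}.
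\end{equation}
Since $K\le15\log_2(2k)$, this is \eqref{eq:lower}.

\medskip\noindent\textbf{Step (ii): Show that platform $a$ cannot gain.}
Consider any program of $a$, with level $d(t)$. A position $t$ of weight $\rho$ yields nothing if $d(t)$ is below all of its reservation levels. Otherwise, let $d^\circ(t)$ be its highest reservation level not exceeding $d(t)$. By \eqref{eq:range} and \eqref{eq:mass}, the position yields at most
\begin{equation}\label{eq:pos}
\tau w(t,d(t))\,\frac{\rho}{w(t,d^\circ(t))}\le\tau\rho\Big(1-\frac{d(t)-d^\circ(t)}{36}\Big).
\end{equation}
Thus no program earns more than $\bar R$. This settles Variant B.

In Variant A, suppose that a $k$-tier program earns more than $\bar R-\tau\rho_K$. Then every position falls short of its maximum $\tau\rho$ by less than $\tau\rho_K$. In particular, both $t=3$ and $t=-3$ yield positive revenue. Inner positions have weight $\alpha/(4k)>\rho_K$. So $d^\circ(t)$ is defined at each of them, and \eqref{eq:pos} gives
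\[
0\le d(t)-d^\circ(t)\le\eta:=\frac{144\,k\,2^{-K}}{K}.
\]
Since $2^K\ge2^{14}k^3$ and $h=1/(2k)$, we have $\eta<h^2/2$ and $17k\eta<1/(4K)$.

If $d^\circ$ were the low level at both a negative and a positive inner position, convexity would give $d(0)\le-h+\eta<0$. This contradicts $d(0)\ge d^\circ(0)=0$. Hence $d^\circ(t)=\phi(|t|)$ at all $2k$ inner positions on one side, including $t=0$. Suppose this is the side $t\ge0$; the other case is its mirror image.

The program pays positive amounts at these positions, so there $d$ is the maximum of the levels of its $k$ tiers. By Lemma~\ref{lem:pin}, every tier has a level at $t=-3$ of at most
\[
\psi(-3)+\eta(1+8/h)\le-3+17k\eta<-3+\delta_K .
\]
In Variant A, $-3+\delta_K$ is the lowest reservation level at $t=-3$. So that position yields nothing, a contradiction.

\medskip\noindent\textbf{Step (iii): Bound the gain of platform $b$.}
Let $W'$ be any program of $b$, with any number of tiers, and let $d(t)$ be its level. Put
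\[
y=\max\{0,(W'(1)-Z(1))/\tau\}.
\]
We divide $b$'s revenue into three parts.

\emph{Anchors.} The program $W_b$ extracts the whole surplus of each anchor. Let $\Lambda\ge0$ be the revenue lost on anchors under $W'$. The class at $s_0=1$ shows that $\Lambda\ge\tau y/4$.

\emph{Part-time revenue}, from owners who share some $s(t)$. This is zero under $W_b$. Under $W'$ it is at most $8\Delta\sigma$ per owner, by \eqref{eq:range}. It arises only at positions with $d(t)\ge-|t|$, which we call \emph{reached}.

\emph{Full-time revenue}, from flexible owners who share $1$. This is at most $\Delta/4$ per owner. Call a flexible class \emph{diverted} if, under $W'$, it strictly prefers sharing $s(t)$ on $b$ to sharing $1$ on $b$. This holds whenever $d(t)$ exceeds its reservation level by more than $y$. If $y<1/4$, then by \eqref{eq:flex} no flexible owner shares $1$ when $a$ offers him the high level. So for $y<1/4$, full-time revenue does not rise on any class, and it falls by $\Delta/8$ per owner on each diverted class.

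There are four cases. We use \eqref{eq:masses} in each.

\emph{Case 1: $y\ge1/4$.} Here $\Lambda\ge\tau/16=\gamma\sigma/640$. The other two parts total at most
\[
8\Delta\sigma\alpha+\frac{\Delta\alpha}{4K}=\gamma\sigma\Big(8\cdot10^{-9}+\frac1{4000}\Big)<\frac{\gamma\sigma}{640}.
\]
So $b$ does not gain.

\emph{Case 2: $y<1/4$ and $\max\{d(-2),d(2)\}\ge-1$.} The flexible classes at $\pm2$ have reservation level $-3/2$, so one of them is diverted. This costs at least
\[
\frac\Delta8\cdot\frac{\alpha}{2\cdot36^2K}=\frac{\Delta\alpha}{20736K}>8\Delta\sigma\alpha,
\]
which exceeds all part-time revenue. So $b$ does not gain.

In the remaining cases, $y<1/4$ and $d(\pm2)<-1$. By convexity, $d<-1$ on $[-2,2]$, so no inner position is reached.

\emph{Case 3: $y\ge1/(4K)$.} Here $\Lambda\ge\gamma\sigma/(640K)$, while part-time revenue is at most $8\Delta\sigma\alpha/K=8\cdot10^{-9}\gamma\sigma/K$. So $b$ does not gain.

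\emph{Case 4: $y<1/(4K)$.} Suppose that $t_j$ is reached, where $j<K$. By convexity, the slope of $d$ to the right of $t_j$ is at least
\[
\frac{d(t_j)-d(-2)}{t_j+2}\ge-\frac{t_j-1}{t_j+2}\ge-\frac25 .
\]
Therefore
\[
d(t_{j+1})\ge-t_j-\frac{2}{5K}=-t_{j+1}+\frac{3}{5K}>-t_{j+1}+\delta_{j+1}+y,
\]
and the flexible class at $t_{j+1}$ is diverted. Its diversion costs at least
\begin{equation}\label{eq:chain}
\frac\Delta8\cdot\frac{\rho_{j+1}}{4\cdot36^2K}=\frac{\Delta\rho_{j+1}}{41472K}>4\Delta\sigma\rho_{j+1}=8\Delta\sigma\,\frac{\rho_j+\rho_{j+1}}{6}.
\end{equation}
The right side bounds the part-time revenue at $t_j$ and $t_{j+1}$ together. The same argument applies to $-t_j$, using $d(2)<-1$.

We charge the part-time revenue of each reached position other than $\pm3$ to the next flexible class outward. Each class is charged at most once. Thus the gain of $b$ in Case 4 is at most $Y-\Lambda$, where $Y$ is its part-time revenue at $t=\pm3$, and
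\begin{equation}\label{eq:left}
Y\le2\cdot8\Delta\sigma\rho_K/6<\Delta2^{-K}.
\end{equation}

\noindent\textbf{Step (iv): Remove the remaining gain in Case 4.}

\emph{Variant A.} There is no low class at $t=3$. If a flexible owner there shares $s(3)$ on $b$, his class is diverted, because ties go to the largest sharing level. If the high class shares on $b$, then $d(3)\ge\psi(3)\ge3$, and the flexible class is again diverted. By \eqref{eq:chain} with $j=K-1$, this diversion outweighs the part-time revenue at $t_{K-1}$ and $t_K$ together. The same holds at $t=-3$. So $b$ does not gain, whatever its number of tiers.

\emph{Variant B.} Now $W'$ has $k$ tiers. By \eqref{eq:left}, we may assume $\Lambda<\Delta2^{-K}$. Under $W_b$, each anchor class yields at least
\[
\frac1{8k}\cdot\frac{3\Delta}{16}>\Delta2^{-K}.
\]
Hence every anchor class still shares under $W'$, and
\[
0\le W'(s_i)-Z(s_i)\le\eta':=8k\Delta2^{-K}\qquad(i=0,\dots,2k-1).
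\]
Apply Lemma~\ref{lem:pin} with $g=Z$, $A=\Delta/4$ and $H=1/(4k)$. Its hypothesis $\eta'<\Delta/(128k^2)$ holds because $2^K>1024k^3$. On $[0,1]$, each tier of $W'$ is then within
\[
\eta'(1+8k)\le72k^2\Delta2^{-K}<\Delta/32
\]
of a tier of $W_b$. By \eqref{eq:btier}, each tier of $W'$ is at most $q_bs-\Delta/32$. Since $8\sigma<1/32$, \eqref{eq:range} shows that $W'$ covers no part-timer's cost at $s(t)$. Thus $Y=0$, and $b$ does not gain. \qed

\subsection{Proof of Proposition \ref{prop:poly}}

(i) Let $R=R_a+R_b$. With $\Delta=0$, \eqref{eq:gap} gives $R\le\E[G^+]$. Since $\lambda\le R/k$, \eqref{eq:master} gives $R\le x+qR/(kx)$ for all $x>0$. Taking the infimum over $x$ yields $R\le2\sqrt{qR/k}$, so $R\le4q/k$.

(ii) Fix a pure equilibrium and a positive integer $m\le k_b$. Let $W=\max\{W_a,W_b\}$, which is convex and satisfies $0\le W(s)\le q_bs$. The case $W\equiv0$ is trivial. Otherwise, let $v_0$ be the largest zero of $W$, and let $v_i$ satisfy $W(v_i)=iW(1)/m$ for $i=1,\dots,m$.

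Let $T_i$ be the line meeting $W$ at $v_{i-1}$ and $v_i$. By convexity, $T_i\ge W$ on $[v_{i-1},v_i]$ and $T_i\le W$ outside its interior. Thus $T_i$ is a tier of $b$, and $T_i\le W+q_b/m$ everywhere. Let $b$ post these $m$ tiers, discounted by $\eta=m^{-1/2}$.

Consider an owner who originally shares $s$ with utility $U$, and put $M=q_bs-W(s)\ge r_a+r_b$. Suppose $M>0$. Then $s>v_0$, and some discounted tier pays at least $W(s)+\eta M$ at $s$. The owner therefore shares on $b$ and obtains at least $U+\eta M$. Before discounting, no new option offers more than $U+q_b/m$. So the option he chooses has margin at least $M-q_b/(m\eta)$, and $b$ earns at least
\[
M-\eta q_b-\frac{q_b}{m\eta}=M-\frac{2q_b}{\sqrt m}.
\]
This bound is trivial if $M=0$. The equilibrium condition now gives $R_b\ge R_a+R_b-2q_b/\sqrt m$. Take $m=k_b$, or let $m\to\infty$ if $k_b=\infty$.

(iii) Apply the construction in (ii) with $W_a\equiv0$ and with $W_b$ equal to the given program. \qed

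\subsection{Proof of Theorem \ref{thm:eps}}

(i) Here $\theta_a=\theta_b=0$, so \eqref{eq:master} holds with $\lambda=2\epsilon=q_b/k_\epsilon$. Choose $x$ as in the proof of Theorem~\ref{thm:upper}, with $k_\epsilon$ in place of $k$.

(ii) Use Variant B with $k=1$, but take $K=14+\lceil\log_2k_\epsilon\rceil$. This market has $O(K)$ classes, and all three programs have one tier. For Variant B, Steps (i)--(iii) in the proof of Theorem~\ref{thm:lower} hold for every $K\ge14$ and place no limit on the tiers of a deviation. They show that $a$ cannot gain and that $b$ gains less than $\Delta2^{-K}\le\epsilon$. Finally, \eqref{eq:rev} and $K\le15\log_2(2k_\epsilon)$ give the stated revenue. \qed

\end{document}
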